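\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}}{\hfill\rule{1.5mm}{3mm}\par\vspace{0.1in}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Effective resistance, edge-disjoint shortcuts,\\ and unsplittable online routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle\thispagestyle{empty}

\begin{abstract}
Vertices of a known connected $n$-vertex graph arrive one at a time, and each must be joined by a single path to an earlier one. Fakcharoenphol and Kijsirikul used the $O(\log n)$ congestion bound for this problem to predict graph labelings, and asked whether the congestion is controlled by effective resistance. We show that congestion $O(\log(R+2)+\log\log n)$ is achievable, where $R$ is the largest effective resistance between two vertices. For $R\ge\log n$ this is optimal, up to a constant factor, in the worst case over graphs. If $R\le c/\log^8 n$ for a small constant $c$, the routes can be made edge-disjoint. The algorithms are deterministic after randomized polynomial-time preprocessing. We do not know whether the $\log\log n$ term is necessary.

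The first bound follows from a structural theorem: every connected graph contains edge-disjoint paths such that adding an edge between the ends of each reduces the diameter to $O(R\log^4n+\log n)$. The main tool is a new way to round undirected flows to almost disjoint paths, with a loss that does not depend on their lengths.
\end{abstract}

\section{Introduction}

We study the following online routing problem. A connected undirected graph $G=(V,E)$ with $n\ge4$ vertices and $m$ edges is known in advance. Parallel edges are allowed. An adversary requests distinct vertices one by one. For each request after the first, the algorithm must at once choose a path from that vertex to some earlier request. A route cannot be split or changed later. The {\em congestion} is the largest number of routes that use one edge.

Awerbuch and Azar~\cite{AA}, and independently Chalermsook and Fakcharoenphol~\cite{CF}, achieve congestion $O(\log n)$ by routing inside an arbitrary spanning tree. Fakcharoenphol and Kijsirikul~\cite{FK} observe that congestion $\alpha$ yields a predictor of vertex labels that makes at most $\alpha$ mistakes per cut edge. Earlier mistake bounds~\cite{HP} depend instead on $R$, the largest effective resistance between two vertices when every edge has unit resistance. The first open question in~\cite{FK} is whether low resistance also forces low congestion. Its authors point in particular to dense graphs, where they expect $O(\log n)$ to be far from the truth.

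Low resistance supplies flows that are well spread, and electrical flows are known to be useful for splittable routing~\cite{KM,GHRSS}. The difficulty is to commit to single paths. Randomized rounding~\cite{RT} can turn constant congestion into congestion of order $\log n/\log\log n$, which gives up almost the whole gain. The constant-congestion algorithms of~\cite{Chu,CL,CCEL} are offline and serve only an inverse polylogarithmic fraction of the demand. Online edge-disjoint routing is possible in strong expanders~\cite{DN}, but a graph with bounded $R$ can have polynomial diameter and can contain bridges. We are not aware of an earlier sublogarithmic bound for this problem on all graphs with bounded $R$.

Our main result answers the question of~\cite{FK}. Logarithms are to base 2.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
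\item[(a)] Every connected graph has an online routing algorithm with congestion
\[
O(\log(R+2)+\log\log n).
\]
\item[(b)] If $R\le c/\log^8n$, there is an online routing algorithm whose routes are edge-disjoint.
\item[(c)] For every integer $2\le s<n$, there is an $n$-vertex graph with $R=s$ on which every algorithm can be forced to have congestion greater than $\log s$.
\end{enumerate}
The algorithms in (a) and (b) preprocess $G$ in expected polynomial time. After that they are deterministic and efficient, and their bounds hold for every request sequence.
\end{theorem}

Thus the worst-case congestion at resistance $R$ is $\Theta(\log R)$ when $R\ge\log n$, and it is 1 when $R\le c/\log^8n$. Between these ranges we prove $O(\log\log n)$ and do not determine the exact order.

Part (a) comes from a statement about the structure of graphs. A {\em shortcut} for a path of $G$ is a new edge joining the two ends of the path.

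\begin{theorem}\label{thm:shortcuts}
Every connected graph $G$ has a family of pairwise edge-disjoint paths such that $G$ together with their shortcuts has diameter $O(R\log^4n+\log n)$. The family can be found in expected polynomial time.
\end{theorem}

The trade-off between the number of hops and the load caused by shortcuts has been studied under the name of virtual path layout, mostly for particular networks such as paths, trees and meshes~\cite{GCZ,KKP}. Theorem~\ref{thm:shortcuts} applies to all graphs and uses load one.

Both theorems rest on a rounding result. Paths are simple, and we identify them with their edge sets. The {\em load vector} of a random path $P$ is $f(e)=\Pr[e\in P]$. If two independent random paths have load vectors $f$ and $g$, then $\ip fg$ is their expected number of common edges. This is the familiar connection between random paths and electrical energy~\cite{LP}. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

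\begin{theorem}\label{thm:round}
For $a=1,\dots,k$, suppose we are given a random path in an undirected graph, from a fixed vertex $s_a$ to a set $T_a\not\ni s_a$. Let $F$ be the matrix whose columns are their load vectors. Then, after renumbering, there are paths $P_a$ from $s_a$ to $T_a$ with
\[
\Big|P_a\cap\bigcup_{b>a}P_b\Big|\le C\,\|F\|^2\log^2(2k)\qquad\text{for every }a,
\]
where $C$ is an absolute constant. If the distributions are listed explicitly, such paths can be found in expected polynomial time.
\end{theorem}

When the right side is less than 1, the paths are edge-disjoint. The content of the theorem is that the bound holds for {\em every} $a$. Independent sampling gives it only for most $a$: a long path passes through many regions, and in a few of them it may happen to cover all the choices of some short path. We reroute the long path in those regions along the short path's own distribution. These repairs can trigger further repairs, and the operator norm keeps the process under control.

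Section~\ref{sect:trees} reduces routing to finding a tree of small diameter. Section~\ref{sect:flows} builds random paths with small $\|F\|$, and Section~\ref{sect:round} proves Theorem~\ref{thm:round}. Section~\ref{sect:congestion} combines these parts. Section~\ref{sect:mistakes} gives the resulting mistake bound and compares it with earlier ones.

\section{Reduction to trees of small diameter}\label{sect:trees}

On a tree, the number of vertices in the bound of~\cite{AA,CF} can be replaced by the diameter. The corresponding fact for mistake bounds is due to Cesa-Bianchi, Gentile and Vitale~\cite{CGV}.

\begin{lemma}\label{lem:tree}
A tree of diameter at most $D$, where $D\ge1$, has an efficient deterministic online routing algorithm with congestion at most $3\log D+5$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the smallest subtree containing the requests so far. When a request $v$ arrives, its {\em branch} $B_v$ is the path from $v$ to the nearest vertex $x$ of $\Sigma$, and $x$ is its {\em foot}. The branch has no edges if $v\in\Sigma$. Different branches are edge-disjoint. Let $I_v$ be $B_v$ with its foot deleted. For the first request $v$, let $I_v=\{v\}$. The nonempty paths $I_u$ partition the vertices of $\Sigma$, and each contains its own request $u$.

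A vertex $y$ is {\em marked} if it has been a request or a foot in an earlier round. Its {\em contact} is the latest earlier request that equals $y$ or has foot $y$.

Suppose that $v$ has foot $x\in I_u$, and let $y$ be a marked vertex of $I_u$ nearest to $x$. The route of $v$ has three parts. It follows $B_v$ to $x$, then $I_u$ to $y$, and then goes to the contact $z$ of $y$. The third part is empty if $z=y$, and is $B_z$ otherwise.

An edge $e$ of $I_u$ lies in at most $\kappa=1+\log D$ middle parts. Indeed, after its first such use it lies between two consecutive marked vertices of $I_u$, at distance at most $D$. In each later use, $x$ lies inside the current gap around $e$, and $y$ is the nearer end of that gap. The gap then becomes the interval from $x$ to $y$, so its length is at least halved.

Now fix an edge of a branch $B_z$ with foot $y$. It lies in one first part and in at most $\kappa$ middle parts. Among the routes whose third part is $B_z$, at most one belongs to a request with foot $y$, since that request becomes the new contact of $y$. The others have a middle part that ends at $y$ through one of at most two edges, so there are at most $2\kappa$ of them. The total is at most $3\kappa+2$.
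\end{proof}

Suppose that $G^+$ is obtained from $G$ by adding the shortcuts of some edge-disjoint paths, and that $G^+$ has a spanning tree of diameter $D$. Run Lemma~\ref{lem:tree} on this tree, replace each shortcut in a route by its path, and erase any cycles. An edge of $G$ is used only on its own account or on account of one shortcut. Hence the congestion in $G$ is at most
\begin{equation}\label{eq:reduction}
6\log D+10 .
\end{equation}

\section{Random paths of small energy}\label{sect:flows}

We use effective resistance only through the Dirichlet principle~\cite{LP}: for all $\varphi:V\to\mathbb R$ and $u,v\in V$,
\begin{equation}\label{eq:dirichlet}
(\varphi(u)-\varphi(v))^2\le R\sum_{xy\in E}(\varphi(x)-\varphi(y))^2 .
\end{equation}
Note that $1/m\le R\le n-1$. Inequalities between vectors are entrywise. The next lemma is a quadratic form of the ball-packing argument known from online Steiner trees~\cite{AlA}.

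\begin{lemma}\label{lem:spread}
Let $U\subseteq V$ and $N=|U|\ge2$. In polynomial time one can find a set $U'\subseteq U$ with $|U'|\ge N/2$, a vector $L\in\mathbb R_{\ge0}^E$, and for each $u\in U'$ a random path from $u$ to $U\setminus\{u\}$ with load vector $f_u$, such that
\[
\sum_{u\in U'}f_u\le L\qquad\text{and}\qquad\|L\|^2\le34RN .
\]
\end{lemma}

\begin{proof}
Put $\sigma=\lceil n/R\rceil$ and start with $L=0$. Call a vertex of $U$ {\em active} if fewer than $\sigma$ paths have been assigned to it. While at least $N/2$ vertices are active, do the following. Using $L$ as edge lengths, choose an active $u$ and a vertex $v\in U\setminus\{u\}$ at the least possible distance $d$. Assign a shortest $u$--$v$ path to $u$, and add $1/\sigma$ to $L$ on its edges. At the end, let $U'$ be the set of inactive vertices, and give each of them the uniform distribution on its $\sigma$ paths. It remains to bound $\|L\|$.

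Consider one step. For each active $u$ define $\varphi_u(x)=\max\{d/2-\dist(u,x),0\}$. At any vertex, at most one of these functions is positive. For every edge $xy$,
\[
\sum_u|\varphi_u(x)-\varphi_u(y)|\le L(xy).
\]
This is clear if only one function is nonzero on $\{x,y\}$. If $\varphi_u(x)>0$ and $\varphi_{u'}(y)>0$ with $u\ne u'$, the sum equals $d-\dist(u,x)-\dist(u',y)$, which is at most $L(xy)$ because $\dist(u,u')\ge d$.

Each $\varphi_u$ equals $d/2$ at $u$ and vanishes on the rest of $U$. Summing~\eqref{eq:dirichlet} over the active vertices gives $(N/2)(d/2)^2\le R\|L\|^2$. So $d\le\sqrt{8RZ/N}$, where $Z$ is the final value of $\|L\|^2$.

The step increases $\|L\|^2$ by at most $2d/\sigma+n/\sigma^2\le(2d+R)/\sigma$. There are at most $N\sigma$ steps. Therefore
\[
Z\le\sqrt{32RNZ}+RN\le Z/2+17RN,
\]
and $Z\le34RN$.
\end{proof}

The random paths of Lemma~\ref{lem:spread} have random destinations. For Theorem~\ref{thm:main}(b) we need fixed destinations, and for that part only we use the following known result. We write $\delta(S)$ for the set of edges leaving $S$, and $L(X)=\sum_{e\in X}L(e)$ for a set of edges $X$.

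\begin{theorem}[R\"acke~\cite{Rac}, with the bound of Harrelson, Hildrum and Rao~\cite{HHR}]\label{thm:racke}
There is $\beta=O(\log^2n\log\log n)$ with the following property. Given an $n$-vertex graph with edge capacities $L\ge0$, one can compute in polynomial time a laminar family $\mathcal L$ of vertex sets, with $V\in\mathcal L$, such that the following holds. If demands between pairs of vertices are given, and the total demand separated by each $S\in\mathcal L$ is at most $L(\delta(S))$, then the demands can be routed together by fractional flows of total load at most $\beta L$.
\end{theorem}

If the edges of positive capacity form several components, the result is applied to each of them.

\begin{lemma}\label{lem:levels}
In expected polynomial time one can partition $V$ into $J=O(\log n)$ ordered levels, with a single vertex $r$ on the top level, and find for every $v\ne r$ a random path from $v$ to a vertex of higher level. Writing $F$ for the matrix of their load vectors, one can ensure either of the following.
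\begin{enumerate}
\item[(i)] $\|F\|^2=O(R\log n)$.
\item[(ii)] Every random path has a fixed destination, and $\|F\|^2=O(\beta^2R\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the set of vertices that have no level yet, and suppose $N=|U|\ge2$. Apply Lemma~\ref{lem:spread}. We first find a set $A\subseteq U$ with $|A|\ge N/16$, and a random path from each $u\in A$ to $U\setminus A$, whose load vectors $g_u$ satisfy $\sum_{u\in A}g_u\le\gamma L$. Here $\gamma=2$ for (i) and $\gamma=16\beta$ for (ii).

For (i), color the vertices of $U$ red or blue independently and uniformly. Let $A$ consist of the red vertices of $U'$ whose random path ends at a blue vertex with probability at least $1/2$. By symmetry, each $u\in U'$ is in $A$ with probability at least $1/4$. So $\E|A|\ge N/8$, and $|A|\ge N/16$ with probability at least $1/16$. Repeat until this happens, and condition each path on ending at a blue vertex.

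For (ii), apply Theorem~\ref{thm:racke} with capacities $L$. Call $S\in\mathcal L$ {\em thin} if $L(\delta(S))<1/16$. In particular, $V$ is thin. Assign each $u\in U$ to the smallest thin set containing it. This partitions $U$ into classes, indexed by a family $\mathcal S$ of at most $N$ thin sets. For $S\in\mathcal S$, let $C_S$ be $S$ minus all smaller members of $\mathcal S$ inside it. Then $C_S\cap U$ is the class of $S$, and
\[
\sum_{S\in\mathcal S}L(\delta(C_S))\le2\sum_{S\in\mathcal S}L(\delta(S))\le N/8 .
\]
If $u\in U'$ is alone in the class of $S$, its random path must leave $C_S$, so $L(\delta(C_S))\ge1$. Hence at least $3N/8$ vertices lie in classes of size at least two.

Go through the sets of $\mathcal L$ in order of size. In each set, match unmatched vertices of the same class for as long as possible. This gives at least $N/8$ pairs, and each set of $\mathcal L$ separates at most one pair of each class. If $S'\in\mathcal L$ separates a pair in the class of $S$, then $S'$ is not thin, and $S$ is the smallest thin set containing $S'$. So thin sets separate no pair, and other sets of $\mathcal L$ separate at most one. By Theorem~\ref{thm:racke}, the pairs can be joined by unit flows of total load at most $16\beta L$. Decompose these flows into paths, and let $A$ contain one vertex of each pair.

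In both cases put $K=\sum_{u\in A}g_u$. The average of $\ip{g_u}K$ over $u\in A$ is $\|K\|^2/|A|\le544\gamma^2R$. Let the next level consist of those $u\in A$ with $\ip{g_u}K\le1088\gamma^2R$. It contains at least $N/32$ vertices, and their paths end at vertices that still have no level. After $O(\log n)$ rounds a single vertex remains.

Let $F_j$ be the matrix of load vectors of level $j$. The symmetric nonnegative matrix $F_j^{\sf T}F_j$ has row sums at most $1088\gamma^2R$, so $\|F_j\|^2\le1088\gamma^2R$. Since $FF^{\sf T}=\sum_jF_jF_j^{\sf T}$, we get $\|F\|^2=O(\gamma^2R\log n)$.
\end{proof}

\section{Rounding to almost disjoint paths}\label{sect:round}

In this section we prove Theorem~\ref{thm:round}. We first fix vectors $w_a$ that will bound the loads after all repairs. We then repair the distributions one at a time, and finally choose one path from each. Replacing the middle of a path by a detour through another flow is also the idea of the shortening lemma of Kolman and Scheideler~\cite{KS}. Here it is used repeatedly, and its purpose is to remove overlaps.

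\subsection{Load bounds and parameters}

Let $f_a$ be the columns of $F$. Every path has an edge, so $\|F\|\ge1/\sqrt m$. Let $F^+$ be obtained by adding $1/(km)$ to each entry of $F$. Then $\|F^+\|\le2\|F\|$. Fix a rational $B$ between $4\|F\|^2$ and $5\|F\|^2$, and put $\varepsilon=1/(24B)$.

Consider the map $Z\mapsto F^++\varepsilon ZZ^{\sf T}Z$ on nonnegative $m\times k$ matrices of norm at most $2\sqrt B$. Its values have norm at most $\frac43\sqrt B$, and its Lipschitz constant is at most $3\varepsilon\cdot4B=1/2$. So it has a fixed point $W$ in this set. Let $w_a$ be the columns of $W$, and put $M=WW^{\sf T}=\sum_iw_iw_i^{\sf T}$. Since $\|\varepsilon M\|\le1/6$, the equation $W=F^++\varepsilon MW$ gives $W=\sum_{t\ge0}(\varepsilon M)^tF^+$. As $M$ is nonnegative, iteration shows that for every $x\in\mathbb R^E$,
\begin{equation}\label{eq:dominate}
x\le f_a+\varepsilon Mx\quad\Longrightarrow\quad x\le w_a .
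\end{equation}

For every nonempty set $I$ of indices, $\|\sum_{a\in I}w_a\|^2\le4B|I|$. Hence some $i\in I$ has $\sum_{a\in I}\ip{w_i}{w_a}\le4B$. By repeatedly removing such an index, we may number the indices so that
\begin{equation}\label{eq:order}
\sum_{a>i}\ip{w_i}{w_a}\le5B\qquad\text{for all }i.
\end{equation}
The slack lets the algorithm use a numerical approximation to $W$. The fixed-point iteration reaches exponentially small error in polynomial time.

Set
\[
\Lambda=\lceil\ln(4k)\rceil,\qquad q=\lceil2^{16}B\Lambda^2\rceil,\qquad h=\frac q{4\Lambda}.
\]
Then $h^2\ge4096Bq$ and $q\ge1$. We will use the following inequalities:
\begin{equation}\label{eq:params}
\frac{128q}{h^2}\le\varepsilon,\qquad4\sqrt B\le\frac h{16},\qquad80B\le h .
\end{equation}

\subsection{Repairing the distributions}

We construct distributions $\nu_1,\dots,\nu_k$ in this order, where $\nu_a$ is supported on paths from $s_a$ to $T_a$. Once $\nu_i$ is fixed, the {\em harm} that an edge set $X$ does to $i$ is
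\[
H_i(X)=\E_{Q\sim\nu_i}\min\{|X\cap Q|,\,q\}.
\]

\begin{lemma}\label{lem:repair}
In expected polynomial time one can list distributions $\nu_1,\dots,\nu_k$ such that, for every $a$,
\begin{enumerate}
\item[(I)] the load vector of $\nu_a$ is at most $2w_a$;
\item[(II)] every path $P$ in the support of $\nu_a$ has $H_i(P)\le h$ for all $i<a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\nu_1,\dots,\nu_{a-1}$ are fixed. For $i<a$, the function $H_i$ is monotone and subadditive, and
\begin{equation}\label{eq:harm}
H_i(X)\le2w_i(X),\qquad H_i(X)\le q\Pr_{Q\sim\nu_i}[Q\cap X\ne\emptyset].
\end{equation}
In particular, a single edge does harm at most $2\|W\|\le4\sqrt B\le h/16$.

Draw $P$ from the given distribution for $a$. While some $i<a$ has $H_i(P)>h$, take the least such $i$ and {\em repair $P$ at $i$} as follows.
\begin{enumerate}
\item Let $P'$ be the shortest initial segment of $P$ with $H_i(P')\ge h/4$. Let $P''$ be the shortest final segment with $H_i(P'')\ge h/4$. Put $P^\circ=P\setminus(P'\cup P'')$.
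\item Draw $Q'$ from $\nu_i$ conditioned on sharing an edge with $P'$. Draw $Q''$ from $\nu_i$ conditioned on sharing an edge with $P''$.
\item Replace $P$ by a path with the same ends inside $P'\cup Q'\cup Q''\cup P''$.
\end{enumerate}
The last step is possible because $Q'$ and $Q''$ both contain $s_i$ and the graph is undirected.

Each of $P'$ and $P''$ does harm at most $5h/16$ to $i$. By subadditivity, $H_i(P^\circ)\ge h/4$, and so
\begin{equation}\label{eq:removed}
w_i(P^\circ)\ge h/8 .
\end{equation}
By~\eqref{eq:harm}, the two conditioning events have probability at least $h/(4q)$. Hence, given everything that precedes the repair,
\begin{equation}\label{eq:added}
\E[\one_{Q'}+\one_{Q''}]\le\frac{16q}h\,w_i .
\end{equation}

We show that the process ends, and that its output has load vector at most $w_a$. Stop it after at most $t$ repairs. Let $Y_i$ be the number of repairs at $i$. Let $\xi\in\mathbb R^E$ be the sum of the indicator vectors of the initial path and of all the paths $Q',Q''$ drawn. Each repair satisfies
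\[
\one_{P_{\rm new}}+\one_{P^\circ}\le\one_{P_{\rm old}}+\one_{Q'}+\one_{Q''}.
\]
Summing over the repairs gives
\begin{equation}\label{eq:telescope}
\one_{P_{\rm current}}+\sum_{\rm repairs}\one_{P^\circ}\le\xi .
\end{equation}
Take the inner product with $w_i$ and use~\eqref{eq:removed} to obtain $Y_i\le(8/h)\ip{\xi}{w_i}$. By~\eqref{eq:added} and~\eqref{eq:params}, the finite vector $x=\E\xi$ therefore satisfies
\[
x\le f_a+\frac{16q}h\sum_{i<a}\E[Y_i]\,w_i
\le f_a+\frac{128q}{h^2}\sum_{i<a}\ip x{w_i}w_i
\le f_a+\varepsilon Mx .
\]
Now~\eqref{eq:dominate} gives $x\le w_a$, whatever the value of $t$. It follows that
\[
\E\sum_{i<a}Y_i\le\frac8h\sum_{i<a}\ip{w_a}{w_i}\le\frac{32kB}h\le k .
\]
Let $t\to\infty$. By monotone convergence, the process ends almost surely, after at most $k$ repairs in expectation, and the final $\xi$ still has $\E\xi\le w_a$. By~\eqref{eq:telescope}, the output has load vector at most $w_a$. It satisfies (II) by the stopping rule.

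To obtain an explicit distribution, run the process $\lceil12km\ln(2m)\rceil$ times independently, and let $\nu_a$ be the empirical distribution of the outputs. Every entry of $w_a$ is at least $1/(km)$. By the Chernoff bound and a union bound over the edges, the load vector of $\nu_a$ is at most $\frac32w_a$ with probability at least $1/2$. In that case (I) can be certified from the approximation to $W$. We repeat until (I) is certified.
\end{proof}

\subsection{Choosing the paths}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Take the distributions of Lemma~\ref{lem:repair}, and choose the paths in the order $P_k,P_{k-1},\dots,P_1$. At step $a$, call a path {\em free} if fewer than $q$ of its edges lie in $\bigcup_{b>a}P_b$. If the free paths have $\nu_a$-probability at least $1/2$, draw $P_a$ from $\nu_a$ conditioned on being free. Otherwise declare failure at $a$, and let $P_a,\dots,P_1$ be empty.

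Fix $i$ and put $Z_a=H_i(P_a)$ for $a>i$. Failure at $i$ implies $H_i(\bigcup_{a>i}P_a)>q/2$, and hence $\sum_{a>i}Z_a>q/2$. By (II), $0\le Z_a\le h$. Given the previous choices, $P_a$ has load vector at most $4w_a$. So by~\eqref{eq:harm} the conditional mean of $Z_a$ is at most $8\ip{w_i}{w_a}$. Since $e^z\le1+2z$ on $[0,1]$, successive conditioning together with~\eqref{eq:order} and~\eqref{eq:params} gives
\[
\E\exp\Big(\frac1h\sum_{a>i}Z_a\Big)\le\exp\Big(\frac{16}h\sum_{a>i}\ip{w_i}{w_a}\Big)\le e^{80B/h}\le e .
\]
By Markov's inequality, failure at $i$ has probability at most $e^{1-2\Lambda}\le1/(4k)$.

So with probability at least $3/4$ there is no failure, and we repeat until this happens. Each $P_a$ then shares at most $q-1<2^{16}B\Lambda^2=O(\|F\|^2\log^2(2k))$ edges with $\bigcup_{b>a}P_b$.
\end{proof}

\section{Congestion bound}\label{sect:congestion}

\begin{proof}[Proof of Theorem~\ref{thm:shortcuts}]
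Apply Theorem~\ref{thm:round} to the $n-1$ random paths of Lemma~\ref{lem:levels}(i). Every $v\ne r$ gets a path $P_v$ to a vertex of higher level. At most $t=O(R\log^3n)$ of its edges lie on paths that come later in the numbering. Deleting these edges cuts $P_v$ into at most $t+1$ subpaths. The subpaths obtained from all the vertices are pairwise edge-disjoint, and we add their shortcuts.

Using these shortcuts and the deleted edges, which are edges of $G$, the vertex $v$ reaches a higher level in at most $2t+1$ steps. So every vertex is within distance $J(2t+1)=O(R\log^4n+\log n)$ of $r$.
\end{proof}

Some polynomial dependence on $R$ and on $\log n$ is unavoidable in Theorem~\ref{thm:shortcuts}. If $G$ is a path, then either one shortcut spans at least $\sqrt n$ edges, and the middle of its span is far from the ends, or all shortcuts are shorter, and the ends of $G$ stay far apart. The diameter is $\Omega(\sqrt R)$ in both cases. If $G$ is a cubic expander, then $R=O(1)$, but the new graph has maximum degree at most 6 and diameter $\Omega(\log n)$.

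\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take a breadth-first spanning tree of the graph given by Theorem~\ref{thm:shortcuts}. By~\eqref{eq:reduction}, the congestion is at most
\[
6\log(R+2)+24\log\log n+O(1).
\]

(b) In Lemma~\ref{lem:levels}(ii), join each $v\ne r$ to its fixed destination. This defines a tree $\tau$ on $V$ of diameter at most $2J$. Put $\mu=\lceil3\log(2J)+5\rceil=O(\log\log n)$. Take $\mu$ copies of each random path, which multiplies $\|F\|^2$ by $\mu$. The bound of Theorem~\ref{thm:round} becomes
\[
O(\mu\beta^2R\log^3n)=O\big(R\log^7n\,(\log\log n)^3\big).
\]
This is less than 1 if $R\le c/\log^8n$ and $c$ is small enough. So each edge of $\tau$ is represented by $\mu$ paths of $G$, and all these paths are pairwise edge-disjoint. Run Lemma~\ref{lem:tree} on $\tau$. The $j$th time an edge of $\tau$ is used, substitute its $j$th path, and then erase any cycles. No edge of $\tau$ is used more than $\mu$ times, so the routes are edge-disjoint.

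(c) This is the usual bisection argument. Take a path with $s$ edges, and attach the remaining vertices as leaves to one of its inner vertices. This tree has $R=s$. Request the two ends of the path, and let the whole path be the current interval. While the interval has at least two edges, request a middle vertex of it. The new route covers one of the two halves, and that half becomes the current interval. The last remaining edge is used at least $1+\lfloor\log s\rfloor$ times.
\end{proof}

\section{Mistake bound}\label{sect:mistakes}

In the prediction problem of~\cite{FK}, an unknown labeling $\ell$ assigns to each vertex a label from an arbitrary set. The learner guesses the label of each requested vertex and then sees the true one. Let $cut(\ell)$ be the set of edges whose ends have different labels.

\begin{theorem}\label{thm:mistakes}
Every connected graph has a predictor that, for every labeling $\ell$ and every request sequence, makes at most
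\[
O(\log(R+2)+\log\log n)\cdot|cut(\ell)|
\]
mistakes after the first round. It is deterministic and efficient after preprocessing in expected polynomial time. It always copies the label of one earlier vertex, and its choice of that vertex does not depend on the labels.
\end{theorem}

\begin{proof}
We apply the reduction of~\cite[Theorem~1]{FK} to Theorem~\ref{thm:main}(a). The predictor copies the label at the far end of the route. A route that leads to a mistake contains an edge of $cut(\ell)$, and the congestion bounds the number of routes through each such edge.
\end{proof}

\subsection{Comparison to previous bounds}

\begin{itemize}
\item The bound of~\cite{FK} is $O(\log n)\cdot|cut(\ell)|$. Since $R<n$, Theorem~\ref{thm:mistakes} is never worse by more than a constant factor. It replaces $\log n$ by $\log\log n$ whenever $R$ is at most polylogarithmic. The bound of Herbster, Lever and Pontil~\cite{HLP} is also logarithmic in $n$ for small cuts.

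\item The graph perceptron of Herbster and Pontil~\cite{HP} makes $O(R\cdot|cut(\ell)|)$ mistakes on binary labels after the first round. Our bound is smaller once $R$ is much larger than $\log\log n$. For smaller $R$ theirs can be better. So can Herbster's bound for clustered graphs~\cite{Her}.

\item Herbster and Lever~\cite{HL} use $p$-seminorms to get a logarithmic dependence on the diameter, but that bound is quadratic in the cut size. For trees, Cesa-Bianchi, Gentile and Vitale~\cite{CGV} get a bound that is linear in the cut size and logarithmic in the diameter, which on a tree equals $R$. Theorem~\ref{thm:mistakes} extends this form of bound to all graphs, at the price of the $\log\log n$ term.

\item The bounds of~\cite{CGVZ}, from random spanning trees, and of~\cite{HPG}, from the Ising model, use finer information about the labeling than its cut size. They can be smaller than ours. None of the predictors in the last three items provides routes of the kind in Theorem~\ref{thm:main}.
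\end{itemize}

\section{Open questions and discussions}

The main question left open is whether bounded resistance implies bounded congestion. Better exponents in Theorem~\ref{thm:shortcuts} cannot settle this. On graphs of bounded degree, edge-disjoint shortcuts always leave diameter $\Omega(\log n)$, so the bound~\eqref{eq:reduction} is at least of order $\log\log n$.

Theorem~\ref{thm:main}(c) concerns the worst graph of a given resistance, and particular graphs can be much easier. A path in which every edge is replaced by $\lceil3\log n+5\rceil$ parallel edges has $R=\Theta(n/\log n)$, yet it admits edge-disjoint online routing by Lemma~\ref{lem:tree}. It would be interesting to approximate the optimal unsplittable online congestion of each individual graph.

Finally, we do not know whether the factor $\log^2(2k)$ in Theorem~\ref{thm:round} is needed. Without it, a small absolute bound on $\|F\|$ would guarantee edge-disjoint paths.

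\end{document}
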